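# Degeneracy and the 1/2 barrier for maximum weight subgraph packing

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a fixed graph $H$, we consider the problem of choosing, in a graph with nonnegative edge weights, any number of vertex-disjoint subgraphs, each isomorphic to a subgraph of $H$, with maximum total weight. We show that the margin by which the ratio $\frac12$ can be beaten is governed by the degeneracy $d\ge1$ of $H$, whatever the size of $H$. There is a randomized $(\frac12+(2d)^{-C})$-approximation algorithm, and unless $\mathrm{NP}\subseteq\mathrm{BPP}$ there is no $(\frac12+42d^{-c})$-approximation algorithm. Here $C,c>0$ are absolute constants. The hardness result also holds for perfect packing by copies of $H$. The algorithm does not cover that version.

*Keywords:* Approximation algorithms; Graph packing; Degeneracy; Randomized rounding; Hardness of approximation

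## 1. Introduction

Fix a graph $H$, the *pattern*, with $k$ vertices and at least one edge. The input is a complete graph $G=(V,E)$ with edge weights $w(e)\ge0$. A *piece* is a subgraph of $G$ that is isomorphic to a subgraph of $H$. The MAXIMUM $H$-SUBGRAPH PACKING PROBLEM asks for vertex-disjoint pieces of maximum total weight. For $H=K_k$ this is the problem of partitioning $V$ into groups of at most $k$ vertices so as to maximize the weight inside the groups.

In the PERFECT $H$-PACKING PROBLEM, $|V|=kn$ and a solution consists of $n$ disjoint copies of $H$. Subgraph packing is the special case in which there are enough vertices whose edges all have weight zero.

A randomized algorithm is an *$\alpha$-approximation* if it runs in polynomial time and its expected weight is at least $\alpha$ times the optimum. Let $\alpha(H)$ be the supremum of the ratios attainable for $H$-subgraph packing. The *degeneracy* $d$ of $H$ is the largest minimum degree of a subgraph of $H$. Forests have degeneracy 1, and planar graphs have degeneracy at most 5.

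Hassin and Rubinstein [12] were the first to pass the ratio $\frac12$ for perfect triangle packing. For subgraph packing, a known rounding method gives $\frac12$ for every pattern. We ask for which patterns this barrier can be passed, and by how much. The answer is that, for absolute constants $C,c>0$ and every $H$,
$$\frac12+(2d)^{-C}\ \le\ \alpha(H)\ \le\ \frac12+42\,d^{-c},$$
where the upper bound assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Under this assumption, *a class of patterns admits a common ratio greater than $\frac12$ if and only if its degeneracy is bounded*. For example, one constant greater than $\frac12$ serves all planar patterns. No such constant serves a sequence of patterns of growing average degree, even if their girth grows too.

The lower bound is proved in Section 3 and the upper bound in Section 4. The upper bound also holds for perfect $H$-packing. The lower bound uses the freedom to choose any number of pieces, and we do not claim it for the perfect version. The exponents are far apart and we have not optimized them. Section 5 gives the same two bounds for combinatorial auctions with graph valuations.

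## 2. Related literature

For perfect triangle packing, the bound of [12] is $\frac{43}{83}-\varepsilon$, and it was raised to about $0.523$ by Chen et al. [5]. For 2-edge paths, the bound $\frac{35}{67}-\varepsilon$ of [12] was raised in several steps to $\frac{10}{17}$ [20]. The weighted 3-set packing algorithm of Wang et al. [19] gives $\frac23-\varepsilon$ for both problems. For such small patterns these algorithms are better than ours.

Set packing is of little help for large patterns. Hajiaghayi and Mittal [11] showed that the best ratio for weighted $k$-set packing is $(4+o(1))/k$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Particular families of patterns have been treated directly, for example cliques by Feo and Khellaf [10] and stars by Babenko and Gusakov [3].

The closest algorithmic work is on combinatorial auctions. Abraham et al. [1] used the rounding of Kleinberg and Tardos [14] to obtain the ratio $\frac12$ when each bidder's valuation is given by a graph with nonnegative weights. The same rounding gives $\alpha(H)\ge\frac12$. They also gave an approximation scheme when the *union* of the bidders' graphs excludes a fixed minor. In our setting each graph is sparse, but the union is arbitrary. The result of Feige et al. [8] on maxima of graph valuations implies the ratio $\frac13$ for perfect $H$-packing, for every fixed $H$. We know of no earlier bound that stays away from $\frac12$ on all planar patterns, or on all patterns of maximum degree three.

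On the negative side, Kann [13] proved that packing copies of a connected graph with at least three vertices is MAX SNP-hard. Feder and Subi [6] studied the *partite* version of perfect packing, in which $V$ is divided into $k$ equal classes and each vertex of $H$ must be placed in its own class. They showed that the exact problem is polynomial for forests and NP-complete otherwise. Our hardness result applies to the weighted partite version as well.

We borrow several tools. The rounding of [14] is used in the form of exponential clocks, as in Buchbinder et al. [4]. The set system in Section 4 is a form of Feige's construction [7]. His coverage bound was integrated over all levels by Feige et al. [9] for min sum set cover. Blowing up an instance and sparsifying it at random follows Trevisan [17].

## 3. Maximum weight subgraph packing

The algorithm rounds a solution of a linear program. We describe the rounding in a setting that does not refer to $H$.

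A *fractional packing* consists of a finite family $\mathcal S$ of graphs on subsets of $V$, called *members*, and numbers $x_S>0$. Each member $S$ has its own edge weights $w_S\ge0$. Let $\mathcal S_v$ be the family of members containing $v$, and write $x(\mathcal F)=\sum_{S\in\mathcal F}x_S$. We require that $x(\mathcal S_v)=1$ for every $v$. We assume that every member has degeneracy at most $d$, and orient its edges so that all out-degrees are at most $d$.

A *link* is a pair $(S,uv)$ where $uv$ is an edge of $S$. Its *mass* is $x_Sw_S(uv)$. Let $y(L)$ be the mass of a set $L$ of links, and let $Y$ be the mass of all links. An *assignment* sends each vertex to at most one member containing it. It *collects* $(S,uv)$ if it sends both $u$ and $v$ to $S$. Its *value* is the sum of $w_S(uv)$ over the collected links.

In the *race*, each member $S$ draws an independent exponential clock $T_S$ of rate $x_S$. At time $T_S$ it receives those of its vertices that are still unassigned. Let $U_s$ be the set of vertices that are unassigned at time $s$, and let $x_{uv}=x(\mathcal S_u\cap\mathcal S_v)$. The clocks of $\mathcal S_u\cup\mathcal S_v$ have total rate $2-x_{uv}$, so
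$$\Pr(u,v\in U_s)=e^{-(2-x_{uv})s},\qquad \Pr\big((S,uv)\text{ is collected by time }s\big)=x_S\,\frac{1-e^{-(2-x_{uv})s}}{2-x_{uv}}.\tag{1}$$

The algorithm uses two absolute constants, $M$ and $\delta\le10^{-4}$, which are fixed in Lemma 3. Put
$$\varepsilon=\delta^4,\qquad \eta=\varepsilon/16,\qquad t=\varepsilon^{-1}\ln(d/\varepsilon).$$
A link $(S,uv)$ is *light* if $x_{uv}\le\varepsilon$. Let $L_s$ be the set of light links with both ends in $U_s$, so that $L_0$ is the set of all light links. By (1), the expected value collected by time $s$ is at least
$$\tfrac12\big(y(L_0)-\mathbb E\,y(L_s)\big).\tag{2}$$

Algorithm *Round* (Fig. 1) builds four assignments. The first is the plain race, which beats $\frac12$ unless almost all the mass is on light links. The next two stop the race and finish with Procedure *Tilt*. This gains when the surviving vertices are worth different amounts to different members. If there is no such gain, then bounded degeneracy forces a rigid structure: almost every surviving link has an end whose surviving neighbors lie in nearly the same members as one another. Procedure *Guide* exploits this structure.

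> ***Round***
>
> **input** A fractional packing.
>
> **returns** An assignment.
>
> 1. $A_0$ := the result of the race.
> 2. $A_1$ := the race up to time $t$, followed by *Tilt*$(U_t,L_t)$.
> 3. $A_2$ := the race up to time $t+1$, followed by *Tilt*$(U_{t+1},L_{t+1})$.
> 4. $A_3$ := the race up to time $t$, followed by *Guide*$(U_t,L_t)$.
> 5. **return** the assignment of largest value.

Fig. 1. Algorithm *Round*.

For a set $L$ of links, a vertex $v$ and $S\in\mathcal S_v$, define
$$a_S(v)=\sum_{u:(S,uv)\in L}w_S(uv),\qquad a(v)=\sum_{S\in\mathcal S_v}x_Sa_S(v),\qquad \Delta(L)=\sum_v\sum_{S\in\mathcal S_v}x_S|a_S(v)-a(v)|.$$
Note that $\sum_va(v)=2y(L)$. In Procedure *Tilt* (Fig. 2), each vertex slightly favors the members to which it is worth more than the average.

> ***Tilt***
>
> **input** A vertex set $U$ and a set $L$ of links with both ends in $U$.
>
> 1. For $v\in U$, let $\mathcal S_v^+=\{S\in\mathcal S_v:a_S(v)>a(v)\}$.
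> 2. For $S\in\mathcal S_v$, let $\lambda_S(v)=1+\eta\big(\mathbf 1[S\in\mathcal S^+_v]-x(\mathcal S^+_v)\big)$.
> 3. Draw new clocks $T_S$. Assign each $v\in U$ to the member $S\in\mathcal S_v$ that minimizes $T_S/\lambda_S(v)$.

Fig. 2. Procedure *Tilt*.

**Lemma 1.** *The expected value of Tilt$(U,L)$ is at least $(\frac12-\eta^2)y(L)+\frac\eta8\Delta(L)$.*

**Proof.** Put $\lambda_{S'}(v)=0$ for $S'\notin\mathcal S_v$. Then $\sum_{S'}x_{S'}\lambda_{S'}(v)=1$. By conditioning on $T_S$ and integrating, we find that $(S,uv)\in L$ is collected with probability
$$\frac{x_S}{\sum_{S'}x_{S'}\max\left\{\frac{\lambda_{S'}(u)}{\lambda_S(u)},\frac{\lambda_{S'}(v)}{\lambda_S(v)}\right\}}\ \ge\ \frac{x_S}{1/\lambda_S(u)+1/\lambda_S(v)}.$$
Write $\lambda_S(u)=1+p$ and $\lambda_S(v)=1+q$, where $|p|,|q|\le\eta$. The coefficient of $x_S$ on the right equals
$$\frac{2+p+q}{4}-\frac{(p-q)^2}{4(2+p+q)}\ \ge\ \frac12+\frac{p+q}4-\eta^2.$$
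Now sum over the links, and use
$$\sum_{S\in\mathcal S_v}x_S(\lambda_S(v)-1)a_S(v)=\eta\sum_{S\in\mathcal S_v^+}x_S(a_S(v)-a(v))=\frac\eta2\sum_{S\in\mathcal S_v}x_S|a_S(v)-a(v)|.\qquad\square$$

We next describe the structure that appears when *Tilt* gains little. For vertices $g,u,v$ let
$$\rho(g;u,v)=x\big(\mathcal S_g\setminus(\mathcal S_u\cup\mathcal S_v)\big)\in[0,1].$$
For $v,g\in U_t$ and $S\in\mathcal S_v$ let
$$r_S(v,g)=\sum_{u:(S,uv)\in L_t}w_S(uv)\,\rho(g;u,v),\qquad r(v,g)=\sum_{S\in\mathcal S_v}x_Sr_S(v,g).$$
Let $\mathcal O_v$ be the family of members $S$ that have a link of $L_t$ directed out of $v$. For $S\in\mathcal O_v$, let $g_S(v)$ be the head of the first such link in some fixed order.

A vertex $v\in U_t$ is *guided* if $x(\mathcal O_v)\ge\delta^2$. Its *guide* $g(v)$ is a vertex that minimizes $r(v,\cdot)$ among the vertices $g_S(v)$, $S\in\mathcal O_v$. Since a light link joins $v$ to its guide, $x_{v\,g(v)}\le\varepsilon$.

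A link $(S,uv)\in L_t$ is *good* if at least one of its ends is guided, and $\rho(g(z);u,v)\le\delta$ for each guided end $z\in\{u,v\}$. Let $\bar y=\mathbb E\,y(L_t)$.

**Lemma 2.** *If $\mathbb E\Delta(L_t)\le\varepsilon\bar y$ and $\mathbb E\Delta(L_{t+1})\le\varepsilon\bar y$, then the expected mass of the good links is at least $(1-78\delta)\bar y$.*

**Proof.** Define
$$R=\sum_v\sum_{S\in\mathcal O_v}x_S\,r_S(v,g_S(v)),\qquad R'=\sum_v\sum_{S\in\mathcal O_v}x_S\,r(v,g_S(v)).$$

We first bound $R$, using the degeneracy. Fix a light link $(S,uv)$ and its end $v$, and condition on $u,v\in U_t$. This does not affect the clocks outside $\mathcal S_u\cup\mathcal S_v$. Hence a vertex $g$ is in $U_t$ with conditional probability $e^{-t\rho(g;u,v)}$. The vertex $v$ has at most $d$ out-neighbors $g$ in $S$. The probability that one with $\rho(g;u,v)>\varepsilon$ is in $U_t$ is therefore at most $de^{-\varepsilon t}=\varepsilon$. So $\rho(g_S(v);u,v)$, taken as zero when $S\notin\mathcal O_v$, has conditional expectation at most $2\varepsilon$. Summing over the links and their two ends gives $\mathbb ER\le4\varepsilon\bar y$.

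We next bound $R'$. Condition on the race up to time $t$, and denote the conditional expectation by $\mathbb E_t$. Let $a'_S(v)$ and $a'(v)$ be the quantities $a_S(v)$ and $a(v)$ for the set $L_{t+1}$. For $v,g\in U_t$, the clocks being memoryless,
$$\mathbb E_t\big[a'_S(v)\mathbf 1[g\notin U_{t+1}]\big]=\sum_{u:(S,uv)\in L_t}w_S(uv)\,e^{-(2-x_{uv})}\big(1-e^{-\rho(g;u,v)}\big).$$
Since $\rho/2\le1-e^{-\rho}\le\rho$ on $[0,1]$ and $2e^2<15$, this lies between $r_S(v,g)/15$ and $r_S(v,g)$. Average the lower bound over all members of $\mathcal S_v$, and apply the upper bound to a single member $S$. This gives
$$r(v,g)\le15\,\mathbb E_t\big[a'(v)\mathbf 1[g\notin U_{t+1}]\big]\le15\big(r_S(v,g)+\mathbb E_t|a'_S(v)-a'(v)|\big).$$
Take $g=g_S(v)$, multiply by $x_S$, and sum over $v$ and $S\in\mathcal O_v$. We obtain
$$\mathbb ER'\le15\big(\mathbb ER+\mathbb E\Delta(L_{t+1})\big)\le75\varepsilon\bar y.$$

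A link of $L_t$ can fail to be good in two ways.

1. Neither end is guided. Its tail $v$ is then unguided, and its member belongs to $\mathcal O_v$. With $a_S$ and $a$ referring to $L_t$, the mass of these links is at most
$$\sum_{v\text{ unguided}}\ \sum_{S\in\mathcal O_v}x_Sa_S(v)\le\delta^2\sum_va(v)+\Delta(L_t)=2\delta^2y(L_t)+\Delta(L_t).$$
2. A guided end $v$ has $\rho(g(v);u,v)>\delta$. The choice of the guides gives $\sum_{v\text{ guided}}r(v,g(v))\le R'/\delta^2$. So the mass of these links is at most $R'/\delta^3$.

The expected total is at most $(2\delta^2+\delta^4+75\delta)\bar y\le78\delta\bar y$. $\square$

Procedure *Guide* is given in Fig. 3. Members issue tokens, and the default choice of a vertex is a random function of the set of tokens that it sees. A guided vertex uses its guide to predict what its neighbors see. It can therefore compute their default choices and join them. The marks make some vertices keep their default choice, which is needed when both ends of a link are guided. We write $X+a$ for $X\cup\{a\}$.

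> ***Guide***
>
> **input** $U_t$ and $L_t$.
>
> 1. Compute the guided vertices and their guides.
> 2. Each member $S$ independently issues a Poisson number of distinct tokens, with mean $Mx_S$. Let $\Lambda(v)$ be the set of tokens issued by $\mathcal S_v$.
> 3. Each nonempty token set $X$ has a uniformly random element $f(X)\in X$, and is *marked* with probability $\frac17$. All these choices are independent. They are drawn when first needed and then stored.
> 4. For guided $v$, let $\Gamma(v)=\Lambda(g(v))\setminus\Lambda(v)$. A token $a\in\Lambda(v)$ is an *offer* to $v$ if $f(\Gamma(v)+a)=a$. The offer is marked if $\Gamma(v)+a$ is marked.
> 5. Each $v\in U_t$ with $\Lambda(v)\ne\emptyset$ takes one token.
>    - If $v$ is unguided, or $\Lambda(v)$ is marked, or $v$ has no offer, it takes $f(\Lambda(v))$.
>    - Otherwise it takes a uniformly random marked offer if there is one, and a uniformly random offer if there is none.
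> 6. Assign each vertex to the member that issued its token.

Fig. 3. Procedure *Guide*.

**Lemma 3.** *There are absolute constants $M$ and $0<\delta\le10^{-4}$ for which Guide collects every good link $(S,uv)$ with probability at least $0.53\,x_S$.*

**Proof.** By size-biasing the Poisson distribution, the probability that $u$ and $v$ take the same token of $S$ equals $Mx_S\pi$. Here $\pi$ is the probability that both take $s$, when one extra token $s$ of $S$ is added to the random tokens. Put $A=\Lambda(v)\setminus\{s\}$ and $B=\Lambda(u)\setminus\{s\}$.

Suppose that $v$ is guided. The family $\mathcal S_{g(v)}\setminus\mathcal S_v$ has $x$-measure at least $1-\delta$, of which at most $\delta$ lies outside $\mathcal S_u\setminus\mathcal S_v$. The latter family has measure at most 1. So the symmetric difference of the two families has measure at most $3\delta$. The same holds with $u$ and $v$ exchanged if $u$ is guided. Also, $x_{uv}\le\delta$. With probability at least $1-7\delta M$, no random token comes from these symmetric differences or from $\mathcal S_u\cap\mathcal S_v$. In that case
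$$A\cap B=\emptyset,\qquad \Gamma(v)=B\ \text{ if $v$ is guided},\qquad \Gamma(u)=A\ \text{ if $u$ is guided}.\tag{3}$$
By Chebyshev's inequality, $|A|$ and $|B|$ are both within $M^{2/3}$ of $M$ with probability at least $1-2M^{-1/3}$. Condition on any tokens that satisfy this and (3). The terms $o(1)$ below depend only on $M$ and vanish as $M\to\infty$.

The choices of $u$ and $v$ refer only to the sets
$$B+a\quad(a\in A+s)\qquad\text{and}\qquad A+b\quad(b\in B+s).$$
These include $\Lambda(u)=B+s$ and $\Lambda(v)=A+s$. Since $A\cap B=\emptyset$ and $|A|\ge2$, the sets are all distinct. Their marks and their values under $f$ are therefore independent.

We may assume that $v$ is guided. Put $q=\frac17$. With probability $(1-q+o(1))/M$ we have $f(B+s)=s$ and $A+s$ unmarked. Condition on this event. Then $s$ is an offer to $v$, and $v$ takes one of its offers. The numbers of other marked and unmarked offers to $v$ converge jointly to independent Poisson variables with means $q$ and $1-q$. For a Poisson variable $N$ with mean $\mu$, $\mathbb E[1/(1+N)]=(1-e^{-\mu})/\mu$. Hence:

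- with probability $1-e^{-q}+o(1)$, the set $B+s$ is marked and $v$ takes $s$;
- with probability $e^{-q}-e^{-1}+o(1)$, the set $B+s$ is unmarked and $v$ takes $s$.

If $u$ is unguided, it takes $f(B+s)=s$ in both cases. Thus both ends take $s$ with probability
$$\frac{(1-q)(1-e^{-1})+o(1)}{M},\qquad\text{where }(1-q)(1-e^{-1})>0.541.$$

If $u$ is guided, it takes $s$ in the first case because $\Lambda(u)$ is marked. In the second case it takes $s$ if it has no offer. This event depends only on the values $f(A+b)$ and has probability $e^{-1}+o(1)$. The same argument applies with $u$ and $v$ exchanged. The two resulting events overlap only when $f(A+s)=f(B+s)=s$, which has probability $O(M^{-2})$. Thus both ends take $s$ with probability at least $(\beta-o(1))/M$, where
$$\beta=2(1-q)\big(1-e^{-q}+e^{-1}(e^{-q}-e^{-1})\big)>0.542.$$

Fix $M$ so large that both probabilities are at least $0.54/M$ and $2M^{-1/3}\le0.005$. Let $\delta=1/(1000M)$. Then $M\pi\ge0.54(1-0.007-0.005)>0.53$. $\square$

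**Theorem 1.** *There is an absolute constant $C$ with the following property. If all members have degeneracy at most $d$, where $d\ge1$, then Round returns an assignment of expected value at least $(\frac12+(2d)^{-C})Y$. Consequently, for every fixed $H$ of degeneracy $d\ge1$, maximum $H$-subgraph packing has a randomized $(\frac12+(2d)^{-C})$-approximation algorithm.*

**Proof.** Suppose that $\mathbb E\Delta(L_s)>\varepsilon\bar y$ for some $s\in\{t,t+1\}$. We have $\mathbb E\,y(L_s)\le\bar y$. By (2) and Lemma 1, $A_1$ or $A_2$ has expected value at least
$$\tfrac12y(L_0)+\left(\tfrac{\eta\varepsilon}8-\eta^2\right)\bar y=\tfrac12y(L_0)+\tfrac{\varepsilon^2}{256}\,\bar y.\tag{4}$$
Otherwise, by Lemmas 2 and 3, *Guide* has expected value at least $0.53(1-78\delta)\bar y\ge0.52\bar y$. Then (2) shows that $A_3$ attains the bound (4).

By (1), $\bar y\ge e^{-2t}y(L_0)$. So in either case one of the assignments has expected value at least $(\frac12+\gamma)y(L_0)$, where
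$$\gamma=\frac{\varepsilon^2}{256}\left(\frac\varepsilon d\right)^{2/\varepsilon}.$$
If $y(L_0)\ge(1-\frac\gamma2)Y$, this is at least $(\frac12+\frac\gamma2)Y$. If not, the links that are not light have mass at least $\frac\gamma2Y$. By (1), $A_0$ collects each of them with probability at least $(\frac12+\frac\varepsilon4)x_S$, and every other link with probability at least $\frac12x_S$. Its expected value is then at least $(\frac12+\frac{\varepsilon\gamma}8)Y$. Since $\varepsilon$ is an absolute constant, $\varepsilon\gamma/8\ge2(2d)^{-C}$ for a suitable absolute constant $C$.

For $H$-subgraph packing, take a variable $x_S\ge0$ for every piece $S$, including the single vertices. Maximize $\sum_Sx_Sw(S)$ subject to $x(\mathcal S_v)=1$ for all $v$. The support of an optimal solution is a fractional packing, and $Y$ is at least the weight of an optimal packing. Apply *Round*, and for each $S$ output the subgraph of $S$ induced by the vertices assigned to it. These are disjoint pieces, and their weight is the value of the assignment. $\square$

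For fixed $H$ the linear program has $O(|V|^k)$ variables. The rounding takes time polynomial in the size of the fractional packing, whatever the sizes of the members. Sampling with finite precision changes the ratio by an arbitrarily small amount, which the spare factor 2 in the proof absorbs.

## 4. Patterns of large degeneracy

We use two published results.

**Label cover** [2,7,15]. An instance is a bipartite graph with sides $I$ and $J$, regular on each side, together with alphabets $\Sigma_I,\Sigma_J$ and a map $\pi_{ij}:\Sigma_I\to\Sigma_J$ for every edge $ij$. A labeling satisfies $ij$ if $\pi_{ij}$ maps the label of $i$ to the label of $j$. There is an absolute constant $c_0$ such that the following holds for every fixed $s\in(0,\frac12]$. With alphabets of size at most $s^{-c_0}$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $s$ can be satisfied.

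**Talagrand's comparison inequality** [16], [18, Section 8.6]. Let $\|\cdot\|_{\psi_2}$ be the sub-Gaussian norm. A tail bound $\Pr(|\xi|\ge\lambda)\le2e^{-\lambda^2/s^2}$ for all $\lambda>0$ implies $\|\xi\|_{\psi_2}=O(s)$. Let $\xi_z$ be random variables with mean zero, indexed by a finite set of vectors in a Euclidean space. If $\|\xi_z-\xi_{z'}\|_{\psi_2}\le\kappa|z-z'|$ for all $z,z'$, then
$$\mathbb E\max_z\xi_z\le O(\kappa)\,\mathbb E\max_z(\zeta\cdot z),$$
where $\zeta$ is a standard Gaussian vector and the implied constant is absolute.

A *set system with $D$ layers* is an indexed family of nonempty subsets of a set $X$, divided into $D$ layers so that the sets in each layer are pairwise disjoint. For $0<\tau\le1$ let
$$\phi(\tau)=\max_{\lambda\ge0}\,(1-e^{-\lambda}-\tau\lambda)=1-\tau+\tau\ln\tau.$$
Note that $\phi\ge0$ and $\int_0^1\phi=\frac14$. The next lemma is essentially due to Feige [7]. We give the proof because we need a polynomial bound on $D$.

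**Lemma 4.** *There is an absolute constant $c_1$ such that, for every fixed integer $m\ge2$, it is NP-hard to distinguish the following cases for set systems with $D\le m^{c_1}$ layers.*

*Yes: some subfamily partitions $X$.*

*No: every subfamily $\mathcal F$ and every $\tau\in[\frac1m,1]$ satisfy*
$$\Big|\bigcup\mathcal F\Big|-\tau\sum_{\sigma\in\mathcal F}|\sigma|\le\Big(\phi(\tau)+\frac2m\Big)|X|.\tag{5}$$

**Proof.** Start from label cover with $s=m^{-7}$. The elements of $X$ are the tuples $(j,i_1,\dots,i_m,z)$, where $j\in J$, each $i_r$ is a neighbor of $j$, and $z$ is a function from $\Sigma_J$ to $\{1,\dots,m\}$. For $1\le r\le m$, $i\in I$ and $a\in\Sigma_I$, the set $\sigma(r,i,a)$ consists of the tuples with $i_r=i$ and $z(\pi_{ij}(a))=r$. Each pair $(r,a)$ defines a layer, so $D\le m^{1+7c_0}$.

Suppose that labels $a_i$ and $b_j$ satisfy all edges. Then the sets $\sigma(r,i,a_i)$ partition $X$, since a tuple lies exactly in the one with $r=z(b_j)$ and $i=i_r$.

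Suppose instead that at most a fraction $s$ of the edges can be satisfied. Given $\mathcal F$, define the lists $F_{r,i}=\{a:\sigma(r,i,a)\in\mathcal F\}$. Choose $(j,i_1,\dots,i_m)$ uniformly, and put $\lambda=\frac1m\sum_r|F_{r,i_r}|$. The left side of (5), divided by $|X|$, is the expectation of
$$\Pr\nolimits_z(\text{the tuple is covered})-\tau\lambda.\tag{6}$$

If $\lambda\ge m$, then (6) is at most 0. If the sets $\pi_{i_rj}(F_{r,i_r})$ are pairwise disjoint, the tuple is uncovered with probability at least
$$\left(1-\tfrac1m\right)^{m\lambda}\ge e^{-\lambda}\left(1-\tfrac\lambda{m-1}\right)\ge e^{-\lambda}-\tfrac1m.$$
Then (6) is at most $\phi(\tau)+\frac1m$.

In the remaining case there are $r\ne r'$ whose lists have fewer than $m^2$ labels each and have intersecting images. Let $p$ be the probability of this event for given $r,r'$. Label each $i$ by a random element of $F_{r,i}$. Label each $j$ by choosing a random neighbor $i'$ and taking the image of a random element of $F_{r',i'}$. Use arbitrary labels for empty lists. In expectation this satisfies a fraction at least $p/m^4$ of the edges, so $p\le m^{-3}$. The remaining case thus has probability at most $\frac1m$, and (6) never exceeds 1. $\square$

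We now build the graph. Let $K$ be a subgraph of $H$ with minimum degree $d$. We call its vertices $p=1,\dots,h$ *positions* and denote their degrees in $K$ by $d_p$. Put $W=\sum_pd_p=2|E(K)|$, so that $h\le W/d$.

Take a set system from Lemma 4. Replace each element by $N$ duplicates, where $N$ is a constant fixed in Lemma 5. This preserves both cases of Lemma 4, and we keep the notation $X$ and $\sigma$. Every set now has at least $N$ elements. Put $Q=|X|$.

The *main vertices* of $G$ are the pairs $(e,p)$, where $e\in X$ and $p$ is a position. For each set $\sigma$ we create a collection $\mathcal C_\sigma$ of $|\sigma|$ *copies* of $K$. For each $\sigma$ and $p$, choose an independent uniformly random bijection $\beta_{\sigma,p}:\mathcal C_\sigma\to\sigma$. A copy $S\in\mathcal C_\sigma$ has the vertex $(\beta_{\sigma,p}(S),p)$ in position $p$. Copies from the same layer are vertex-disjoint, so there are at most $DQ$ copies.

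An edge of $G$ has weight 1 if it belongs to some copy, and weight 0 otherwise. Finally, add $Q$ *spare vertices* for each vertex of $H$ outside $K$, with all their edges of weight 0. Thus $|V|=kQ$.

In the Yes case, the copies that belong to the sets of the partition are disjoint and cover the main vertices. The spare vertices extend them to a perfect, and partite, $H$-packing of weight at least $QW/2$.

In the No case we bound the weight inside the parts of *every* partition of $V$ into parts of size at most $k$. Assignments and their values are defined as in Section 3, with the copies as members and with unit weights.

**Lemma 5.** *If $N$ is large enough in terms of $k$ and $m$, there is a random variable $Z_1\ge0$ with $\mathbb EZ_1\le QW/m$ for which the following holds. The weight inside the parts of any partition into parts of size at most $k$ exceeds the largest value of an assignment by at most $Z_1+QW/d$.*

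**Proof.** Consider the bipartite incidence graph of the main vertices and the copies. Call a main vertex *cyclic* if it lies on a cycle of length at most $2k$ in this graph.

Explore the graph to depth $k$ from a given main vertex, revealing the bijections one pair at a time. The numbers of steps and of nodes seen are bounded by some $b=b(k,D)$. Each step reaches a node already seen with probability at most $b/(N-b)$. For large $N$, the vertex is therefore cyclic with probability at most $1/(mD)$. A vertex in position $p$ meets at most $Dd_p$ edges of weight 1. Hence the number $Z_1$ of such edges with a cyclic end has expectation at most $QW/m$.

Take a part and remove its spare and cyclic vertices. The remaining vertices, together with all the copies, induce a forest in the incidence graph. Root each nontrivial tree at a main vertex, and assign every other main vertex of the tree to its parent copy. Doing this for all parts gives an assignment.

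An edge of weight 1 between two remaining vertices of a part lies in some copy. Either both ends are children of that copy, and the edge is collected, or the edge joins a vertex to its grandparent. Over all parts there are at most $Qh\le QW/d$ edges of the second kind. $\square$

The difficulty in bounding assignments is that $K$ is arbitrary. Its size is not bounded in terms of $d$, and its degrees may be very uneven. We handle this by projecting onto the few large eigenvalues of its random walk.

Give $\mathbb R^h$ the inner product $\langle a,b\rangle=\sum_pd_pa(p)b(p)$, with norm $\|\cdot\|$. Let $(Pa)(p)$ be the average of $a$ over the neighbors of $p$ in $K$. The operator $P$ is self-adjoint, with eigenvalues in $[-1,1]$. Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors with eigenvalue greater than $\frac1m$.

For an array $g=(g_S)$ with one vector $g_S\in\mathbb R^h$ for each copy, define
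$$F(g)=\sum_{(e,p)}d_p\max\Big(\{0\}\cup\{g_S(p):S\text{ contains }(e,p)\}\Big).$$
Let $\bar F(g)$ be the expectation of $F(g)$ over the bijections, for fixed $g$. Let $\mathcal G$ be the set of arrays with $g_S=\Pi a_S$ and $a_S\in\{0,1\}^h$ for all $S$. This finite set does not depend on the bijections. Put
$$Z_2=\max_{g\in\mathcal G}\big(F(g)-\bar F(g)\big).$$
Since $0\in\mathcal G$, we have $Z_2\ge0$.

**Lemma 6.** *In the No case, every assignment has value at most $(\frac12+\frac7m)\frac{QW}2+Z_2$.*

**Proof.** Let $a_S$ be the indicator of the positions of $S$ whose vertices are assigned to $S$, and let $g_S=\Pi a_S$. Twice the value of the assignment is $\sum_S\langle a_S,Pa_S\rangle$, and
$$\langle a_S,Pa_S\rangle\le\|g_S\|^2+\tfrac1m\|a_S\|^2=2\langle a_S,g_S\rangle-\|g_S\|^2+\tfrac1m\|a_S\|^2.$$
Each vertex is assigned at most once. Hence $\sum_S\|a_S\|^2\le QW$ and $\sum_S\langle a_S,g_S\rangle\le F(g)\le\bar F(g)+Z_2$. It remains to prove that every fixed array $g$ satisfies
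$$\bar F(g)-\frac12\sum_S\|g_S\|^2\le\Big(\frac14+\frac3m\Big)QW.\tag{7}$$

Let $z_{\sigma,p}(\tau)$ be the fraction of the copies $S\in\mathcal C_\sigma$ with $g_S(p)>\tau$. The vertex $(e,p)$ lies in one copy from each $\mathcal C_\sigma$ with $\sigma\ni e$, and these copies are independent and uniform. Also,
$$\frac12\sum_{S\in\mathcal C_\sigma}g_S(p)^2\ge|\sigma|\int_0^\infty\tau z_{\sigma,p}(\tau)\,d\tau.$$
So the left side of (7) is at most
$$\sum_pd_p\int_0^\infty\Big[\sum_{e\in X}\Big(1-\prod_{\sigma\ni e}(1-z_{\sigma,p}(\tau))\Big)-\tau\sum_\sigma|\sigma|z_{\sigma,p}(\tau)\Big]d\tau.$$
The bracket is the expectation of the left side of (5) when each $\sigma$ is put in $\mathcal F$ independently with probability $z_{\sigma,p}(\tau)$. It is at most $Q$ for $\tau<\frac1m$, at most $(\phi(\tau)+\frac2m)Q$ for $\frac1m\le\tau\le1$, and at most 0 for $\tau>1$. Integration gives (7). $\square$

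**Lemma 7.** *$\mathbb EZ_2=O(mD^3/\sqrt d)\,QW$, with an absolute implied constant.*

**Proof.** Put $\xi_g=F(g)-\bar F(g)$. Identify $g$ with the Euclidean vector whose coordinates are $d_pg_S(p)$, and denote its length by $|g|$. We claim that any two real arrays satisfy
$$\|\xi_g-\xi_{g'}\|_{\psi_2}=O(D^2)\,|g-g'|.\tag{8}$$
Change $g$ into $g'$ one layer at a time. By the triangle inequality, it suffices to prove the bound $O(D)|g-g'|$ for arrays that differ only on the copies of one layer.

For a copy $S$ of this layer and a position $p$, the *record* of $(S,p)$ consists of the vertex of $S$ in position $p$ and the list of all copies containing that vertex. Different pairs $(S,p)$ have different vertices. Thus $F(g)-F(g')$ is a sum of one term for each pair $(S,p)$. This term is determined by the record, and its absolute value is at most
$$b_{S,p}=d_p|g_S(p)-g'_S(p)|.$$

Reveal the records in nonincreasing order of $b_{S,p}$. The records already revealed fix some pairs of the bijections, and conditionally the bijections are uniform subject to these pairs. A possible value of the next record, that of $(S,p)$, prescribes at most $D$ further pairs, at most one in each bijection.

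Take a sample of the current conditional distribution, and enforce each prescribed pair by one transposition. The result is uniform subject to both the old and the new pairs. The transpositions change the lists of at most $2D$ vertices. They therefore change at most $2D$ records, none of which has been revealed. By the chosen order, each of the corresponding terms changes by at most $2b_{S,p}$.

So revealing the record of $(S,p)$ changes the conditional expectation of $F(g)-F(g')$ by at most $4Db_{S,p}$. Azuma's inequality gives
$$\Pr(|\xi_g-\xi_{g'}|\ge\lambda)\le2\exp\Big(-\frac{\lambda^2}{32D^2|g-g'|^2}\Big),$$
and (8) follows.

Let $\zeta_S\in\mathbb R^h$ be vectors with independent standard normal coordinates. By (8) and Talagrand's inequality,
$$\mathbb EZ_2\le O(D^2)\sum_S\mathbb E\max_{a\in\{0,1\}^h}\langle\zeta_S,\Pi a\rangle\le O(D^2)\sum_S\sqrt W\;\mathbb E\|\Pi\zeta_S\|.$$
The variable $(P\zeta_S)(p)$ has variance $1/d_p$. Hence
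$$\mathbb E\|\Pi\zeta_S\|^2\le m^2\,\mathbb E\|P\zeta_S\|^2=m^2h\le m^2W/d.$$
There are at most $DQ$ copies, and the lemma follows. $\square$

**Theorem 2.** *There is an absolute constant $c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no fixed $H$ of degeneracy $d\ge1$ admits a $(\frac12+42d^{-c})$-approximation algorithm for maximum $H$-subgraph packing. The same holds for perfect $H$-packing and for its partite version, even with weights in $\{0,1\}$.*

**Proof.** Since $D\le m^{c_1}$, Lemma 7 gives an absolute constant $c\in(0,1]$ such that $\mathbb EZ_2\le QW/m$ whenever $2\le m\le d^c$. If $d^c<2$, the stated ratio exceeds 1 and there is nothing to prove. Otherwise let $m=\lfloor d^c\rfloor$. For fixed $H$ the construction takes polynomial time.

In the Yes case, all three problems have a solution of weight at least $QW/2$. In the No case, Markov's inequality gives $Z_1+Z_2\le6QW/m$ with probability at least $\frac23$. By Lemmas 5 and 6, every solution then has weight at most
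$$\Big(\frac12+\frac7m\Big)\frac{QW}2+\frac{6QW}m+\frac{QW}d\le\Big(\frac12+\frac{21}m\Big)\frac{QW}2.$$
We have $21/m<42d^{-c}$. In the Yes case, an algorithm with the stated ratio would therefore exceed this weight with probability bounded below by a positive constant. Repeating it a constant number of times would distinguish the two cases of Lemma 4. $\square$

Theorems 1 and 2 give the characterization announced in the introduction.

**Corollary 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $\mathcal H$ be a nonempty class of graphs, each with at least one edge. If the degeneracy is bounded on $\mathcal H$, then $\inf_{H\in\mathcal H}\alpha(H)>\frac12$. Otherwise $\inf_{H\in\mathcal H}\alpha(H)=\frac12$.*

## 5. Graph valuations

In the welfare problem of Abraham et al. [1], $V$ is a set of goods and each bidder $i$ has a graph $G_i$ on $V$ with nonnegative edge weights. A bundle is worth to bidder $i$ the weight that it induces in $G_i$. The goal is to allocate the goods so as to maximize the total worth. A weight on a single good can be represented by an edge to a new private good.

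**Corollary 2.** *Suppose that every $G_i$ has degeneracy at most a fixed $d\ge1$, with no restriction on the sizes of these graphs or on their union. Then the welfare problem has a randomized $(\frac12+(2d)^{-C})$-approximation algorithm. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it has no $(\frac12+42d^{-c})$-approximation algorithm.*

**Proof.** The linear program of [1] has variables $z_{iv}\ge0$ with $\sum_iz_{iv}=1$, and maximizes
$$\sum_i\sum_{uv\in E(G_i)}w_i(uv)\min\{z_{iu},z_{iv}\}.$$
Take an optimal solution. For each bidder $i$ and each $\theta\in(0,1]$, consider the subgraph of $G_i$ induced by $\{v:z_{iv}\ge\theta\}$. Each bidder yields at most $|V|$ distinct nonempty subgraphs. Make each of them a member $S$, with $x_S$ equal to the length of its interval of values of $\theta$. This is a fractional packing of polynomial size, and $Y$ is the value of the program. Apply Theorem 1, and give each good to the bidder of its member.

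For hardness, use the construction of Section 4 with $H=K=K_{d+1}$, and make each copy a bidder. The optimal welfare is the largest value of an assignment. It is at least $QW/2$ in the Yes case, and Lemmas 6 and 7 bound it in the No case as in the proof of Theorem 2. $\square$
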